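\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Distributed SVRG\\ without Sampling Extra Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed SVRG (D-SVRG), each worker runs the inner loop of SVRG on its own data, so its gradient estimates are biased. Cen, Zhang, Chi, Chen and Liu showed that the method still converges linearly when $c<\sigma/4$, where $\sigma$ is the strong convexity parameter and $c$ measures how far the local losses deviate from the global one. Their proof combines dissipativity theory with a comparison of local and global Bregman divergences. We prove their theorem in one page, by expanding a single square, with no auxiliary lemma. The argument is arranged so that data heterogeneity plays no part in the second-moment estimates, and local function values never appear. It also gives more. For all $c\le\sigma/4$, one choice of parameters halves the expected optimality gap in every iteration. Linear convergence extends to $c<\sigma/2$. For small steps and long inner loops the rate tends to $c^2/(\sigma-c)^2$, which is the best possible one-iteration factor throughout the original range.
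\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer of an average of losses whose data are spread over several machines. On one machine, SVRG \cite{JZ13} solves smooth and strongly convex problems of this kind at a linear rate, by alternating a full gradient computation with a loop of cheap stochastic steps. The method has an obvious distributed version, D-SVRG \cite{KMRR16,RKRPS16}: a parameter server assembles the full gradient, and each worker runs the stochastic loop on the data it already holds.

The analysis of SVRG does not carry over as it stands, because a sample from one worker is not a sample from the whole data set. Cen, Zhang, Chi, Chen and Liu \cite{CZCCL20} resolved this with a condition they call distributed restricted smoothness. Their main theorem \cite[Theorem~1]{CZCCL20} gives linear convergence of D-SVRG when the parameter $c$ in this condition is less than a quarter of the strong convexity parameter $\sigma$.

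Their proof writes the inner loop as a linear system and uses three lemmas. One compares the Bregman divergences of the local and global losses, one bounds three supply rates, and one turns a matrix inequality into a rate \cite[Lemmas~4, 1 and~2]{CZCCL20}. The control-theoretic language is easy to remove, since for the multipliers chosen there the matrix inequality says $\norm{u+v}^2\le2\norm{u}^2+2\norm{v}^2$. Most of the work remains after this is done. Both second-moment bounds must still be transferred from the local loss to the global loss, and the resulting errors must be carried to the end.

This leads to the question we answer here: \emph{can D-SVRG be analyzed with no such transfer, and with about the same effort as SVRG on one machine?}

\subsection{Contributions of This Paper}

We give a self-contained proof of \cite[Theorem~1]{CZCCL20} for the same algorithm under the same assumptions.

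\begin{itemize}
\item \textbf{A shorter argument.} We first subtract from each loss its tangent plane at the optimum, which does not change the algorithm. The search direction then splits into a part evaluated at the current iterate and a part evaluated at the snapshot. The squared norm of the first part is absorbed by the descent term before any expectation is taken. The squared norm of the second part is averaged over the server's random choice of worker, which makes it exactly the variance that occurs on one machine. Neither estimate involves $c$, so no comparison of Bregman divergences is needed. Heterogeneity survives only in two inner products, which we handle together by completing a square.

\item \textbf{A stronger conclusion.} The bounds of \cite{CZCCL20} blow up as $c$ approaches $\sigma/4$, and their parameters depend on $c$. Our bounds and parameters are uniform over $c\le\sigma/4$; see Table~\ref{tab:compare}. Our rate formula also gives linear convergence for all $c<\sigma/2$, and its limiting value is exact for $c\le\sigma/4$.

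\item \textbf{Two variants from the same calculation.} The appendix of \cite{CZCCL20} treats nonconvex sample losses and last-iterate output, each with a new lemma on supply rates. Both results follow from our proof in a few lines.
\end{itemize}

The theorems of \cite{CZCCL20} on other algorithms (D-SARAH, D-MiG and D-RSVRG) are not treated here.

\begin{table}[t]
\centering
\caption{Guarantees for reaching accuracy $\epsilon$ with $N$ data points, $n$ workers and condition number $\kappa$. We write $\zeta=1-4c/\sigma$ and omit absolute constants.}
\label{tab:compare}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Analysis of D-SVRG & Communication Rounds & Runtime & Range \\ \hline\hline
Cen et al.\ \cite{CZCCL20} & $\zeta^{-1}\log(1/\epsilon)$ & $(N/n+\zeta^{-2}\kappa)\,\zeta^{-1}\log(1/\epsilon)$ & $c<\sigma/4$ \\ \hline
Theorem~\ref{thm:main} & $\log(1/\epsilon)$ & $(N/n+\kappa)\log(1/\epsilon)$ & $c\le\sigma/4$ \\ \hline
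\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is \cite{CZCCL20}, which builds on the dissipativity analysis of Hu, Wright and Lessard \cite{HWL18}. We know of no other proof of its theorem under the same hypotheses. It was observed earlier \cite{KMRR16,RKRPS16} that a worker in D-SVRG performs one epoch of SVRG on the subproblem of DANE \cite{SSZ14}. This does not reduce the theorem to that of \cite{JZ13}, because restricted smoothness does not make the subproblem strongly convex. The analyses of pSCOPE \cite{ZZLL18} and Network-SVRG \cite{LCCC20} assume strongly convex local losses. The former also needs a good-partition condition, and the latter needs Hessian deviations of at most $\sigma/200$ everywhere. Lee et al.\ \cite{LLMY17} avoid the bias by giving workers additional samples.

Later work on similar local losses concerns other methods. Examples are regularized versions of DANE \cite{JRS24} and SCAFFOLD \cite{THSRS26}, both studied under a condition on all pairs of points. A condition anchored at the minimizer is used for stochastic proximal point methods in \cite{RSD24}.

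Our ingredients are individually known. We keep the outline of Johnson and Zhang \cite{JZ13}, who telescope the squared distance to the optimum and subtract tangent planes to bound the variance. Losses shifted in this way also underlie SGD-star \cite{GHR20} and the methods of \cite{ZSC20}. Absorbing a squared sample gradient into the descent term is familiar from the analysis of SGD \cite{NSW14}. Finally, \cite[Remark~1]{CZCCL20} notes that the server could pick its worker in advance to save computation; we use that freedom in the proof. Our contribution is to combine these devices so that the local-to-global transfer becomes unnecessary.

\subsection{Paper Organization}

Section~\ref{sec:setup} describes the algorithm and the assumptions. The theorem is stated in Section~\ref{sec:results} and proved in full in Section~\ref{sec:proof}. Section~\ref{sec:conclusions} concludes. The appendices contain the two variants and a tightness example, none of which is needed for the main proof.

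\section{Problem Setup}\label{sec:setup}

A set of $N$ data points is divided into disjoint parts $\cM_1,\dots,\cM_n$ of size $N/n$, and worker $k$ stores $\cM_k$. Each point $z$ has a loss $\ell_z:\R^d\to\R$. The goal is to minimize\footnote{The proof uses only the two identities in \eqref{eq:objective}. Parts of unequal size are therefore covered after multiplying the losses in $\cM_k$ by $n|\cM_k|/N$.}
\begin{equation}\label{eq:objective}
f(x)=\frac1n\sum_{k=1}^n f_k(x),\qquad\text{where}\qquad f_k(x)=\frac1{|\cM_k|}\sum_{z\in\cM_k}\ell_z(x).
\end{equation}

\subsection{The Distributed Algorithm}

Alg.~\ref{alg:dsvrg} is D-SVRG as defined in \cite[Algs.~1 and~2]{CZCCL20}. All random choices are uniform and independent. An iteration takes two rounds of communication with the parameter server (PS) and $\cO(N/n+m)$ sample gradients per worker. Runtime means the total number of sample gradients per worker.

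\begin{algorithm}[ht]
\caption{D-SVRG}\label{alg:dsvrg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $\tx^0$, step size $\eta$, inner loop length $m$.
\FOR{$t=0,1,2,\dots$}
\STATE \textbf{PS} broadcasts $\tx^t$, gathers the gradients $\nabla f_k(\tx^t)$, and broadcasts their mean $\nabla f(\tx^t)$.
\FOR{each worker $k$ in parallel}
\STATE $y_k^0=\tx^t$.
\FOR{$s=0,\dots,m-1$}
\STATE Draw $z\in\cM_k$ and set $y_k^{s+1}=y_k^s-\eta\big(\nabla\ell_z(y_k^s)-\nabla\ell_z(\tx^t)+\nabla f(\tx^t)\big)$.
\ENDFOR
\STATE Draw $y_k^+$ from $y_k^1,\dots,y_k^m$ and return it to \textbf{PS}.
\ENDFOR
\STATE \textbf{PS} draws $k\in\{1,\dots,n\}$ and sets $\tx^{t+1}=y_k^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

We work under Assumptions 1, 2, 3 and 4a of \cite{CZCCL20}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\ell_z$ has an $L$-Lipschitz gradient.
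\end{assumption}
\begin{assumption}[Convexity]\label{as:convex}
Every $\ell_z$ is convex.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{as:sc}
The function $f$ is strongly convex with parameter $\sigma>0$.
\end{assumption}

Let $x^*$ be the minimizer of $f$, and put $f^*=f(x^*)$ and $\kappa=L/\sigma$.

\begin{assumption}[Distributed Restricted Smoothness]\label{as:drs}
For every worker $k$ and every $y\in\R^d$,
\[
\norm{\nabla(f_k-f)(y)-\nabla(f_k-f)(x^*)}\le c\,\norm{y-x^*}.
\]
\end{assumption}

\section{Convergence in the Strongly Convex Case}\label{sec:results}

\begin{theorem}[D-SVRG]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:drs} hold with $c<\sigma$. Let $0<\eta<1/(2L)$ and put $a=(1-2\eta L)(1-c/\sigma)$. Then, for every $t$,
\begin{equation}\label{eq:rate}
\E[f(\tx^{t+1})-f^*]\le\nu\,\E[f(\tx^t)-f^*],\qquad
\nu=\frac1a\Big(\frac1{\eta\sigma m}+2\eta L\Big)+\Big(\frac{c}{a\sigma}\Big)^2 .
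\end{equation}
If $c\le\sigma/4$, then $\eta=1/(30L)$ and $m=\lceil180\kappa\rceil$ give $\nu<1/2$. The expected optimality gap then falls below $\epsilon$ after $\cO(\log(1/\epsilon))$ communication rounds and a runtime of $\cO((N/n+\kappa)\log(1/\epsilon))$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{CZCCL20}. That theorem states that for $c<\sigma/4$, some $m=\cO(\zeta^{-2}\kappa)$ with $\zeta=1-4c/\sigma$, and a suitable step size,
\[
\E[f(\tx^{t+1})-f^*]<\frac{\sigma-2c}{2(\sigma-3c)}\,\E[f(\tx^t)-f^*],
\]
with the complexities in the first row of Table~\ref{tab:compare}. All of this follows from $\nu<\frac12\le\frac{\sigma-2c}{2(\sigma-3c)}$ and $\zeta\le1$. (The strict inequality presumes a nonzero gap; otherwise both sides vanish.)

At $c=0$, the factor $\nu$ is exactly the one that Johnson and Zhang obtain for SVRG \cite[Theorem~1]{JZ13}. As $\eta\to0$ and $\eta m\to\infty$, it tends to $c^2/(\sigma-c)^2$. Hence D-SVRG converges linearly, for suitable $\eta$ and $m$, whenever $c<\sigma/2$. The corresponding limit in \cite{CZCCL20} is $c/(\sigma-3c)$. Appendix~\ref{app:tight} shows that our limit is attained for every $c\le\sigma/4$.

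\begin{remark}
By Jensen's inequality, \eqref{eq:rate} remains true if the workers return the mean of their iterates, or if the server takes the mean of the $y_k^+$.
\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

\paragraph{Step 1: centering.}
Translate so that $x^*=0$, and replace each $\ell_z(y)$ by $\ell_z(y)-\ell_z(0)-\ip{\nabla\ell_z(0)}{y}$. Since $\nabla f(0)=0$, this turns $f$ into $f-f^*$. The assumptions and the iterates are unaffected, because $\nabla f$ and all differences $\nabla\ell_z(y)-\nabla\ell_z(x)$ stay the same. Now every $\ell_z$ has minimum value $0$ at the origin, and for all $y$,
\begin{gather}
\norm{\nabla\ell_z(y)}^2\le2L\,\ell_z(y)\le2L\ip{\nabla\ell_z(y)}{y},\label{eq:smooth}\\
\norm{\nabla f_k(y)-\nabla f(y)}\le c\norm{y},\qquad f(y)\ge\tfrac\sigma2\norm{y}^2.\label{eq:close}
\end{gather}
The first inequality in \eqref{eq:smooth} comes from $0\le\ell_z\big(y-\frac1L\nabla\ell_z(y)\big)\le\ell_z(y)-\frac1{2L}\norm{\nabla\ell_z(y)}^2$, and the second is convexity. Line \eqref{eq:close} comes from Assumptions~\ref{as:drs} and~\ref{as:sc}. Strong convexity also gives $\ip{\nabla f(y)}{y}\ge f(y)+\frac\sigma2\norm{y}^2$, so by \eqref{eq:close},
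\begin{equation}\label{eq:descent}
\ip{\nabla f_k(y)}{y}\ge f(y)+\tfrac\sigma2\norm{y}^2-c\norm{y}^2\ge\big(1-\tfrac c\sigma\big)\big(f(y)+\tfrac\sigma2\norm{y}^2\big).
\end{equation}

\paragraph{Step 2: one inner step.}
Condition on $\tx^t=x$. The server's index $k$ is independent of the workers' samples, so we may draw it first and follow only the iterates $y^s=y_k^s$. We keep $k$ random. With $y=y^s$, the update reads
\[
y^{s+1}=y-\eta\big(\nabla\ell_z(y)-b\big),\qquad b=\nabla\ell_z(x)-\nabla f(x).
\]
Expand the square, and use $\norm{\nabla\ell_z(y)-b}^2\le2\norm{\nabla\ell_z(y)}^2+2\norm{b}^2$ and \eqref{eq:smooth}:
\begin{equation}\label{eq:square}
\frac{\norm{y^{s+1}}^2-\norm{y}^2}{2\eta}\le-(1-2\eta L)\ip{\nabla\ell_z(y)}{y}+\ip{b}{y}+\eta\norm{b}^2 .
\end{equation}

The last term does not involve $y$. Since $z$ is a uniform sample of a uniform worker, \eqref{eq:objective} gives $\E\nabla\ell_z(x)=\nabla f(x)$ and $\E\ell_z(x)=f(x)$. Thus $\E\norm{b}^2$ is a variance, and by \eqref{eq:smooth},
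\begin{equation}\label{eq:variance}
\E\norm{b}^2\le\E\norm{\nabla\ell_z(x)}^2\le2Lf(x).
\end{equation}

For the other two terms, condition on $k$ and $y$. Then $\nabla\ell_z(y)$ has mean $\nabla f_k(y)$, and $b$ has mean $\nabla f_k(x)-\nabla f(x)$. By \eqref{eq:descent} and \eqref{eq:close}, the sum of these two terms has conditional mean at most
\[
-af(y)-\frac{a\sigma}2\norm{y}^2+c\norm{x}\norm{y}\le-af(y)+\frac{c^2}{2a\sigma}\norm{x}^2,
\]
where we completed the square in $\norm{y}$. The expectation of \eqref{eq:square} therefore gives, for every $s\ge0$,
\begin{equation}\label{eq:onestep}
a\,\E f(y^s)\le\frac{\E\norm{y^s}^2-\E\norm{y^{s+1}}^2}{2\eta}+2\eta Lf(x)+\frac{c^2}{2a\sigma}\norm{x}^2 .
\end{equation}

\paragraph{Step 3: telescoping.}
Average \eqref{eq:onestep} over $s=1,\dots,m$, defining $y^{m+1}$ by one more inner step.\footnote{If the output is drawn from $y^0,\dots,y^{m-1}$, as in \cite{JZ13} and in the calculation of \cite[Appendix~B.2]{CZCCL20}, average over these indices instead. The bound is the same.} We have $\norm{y^1}=\norm{x-\eta\nabla f(x)}\le\norm{x}$, because \eqref{eq:smooth} holds for $f$ as well and $\eta L\le1$. Using $\norm{x}^2\le2f(x)/\sigma$, we obtain
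\[
a\,\E f(\tx^{t+1})\le\frac{\norm{x}^2}{2\eta m}+2\eta Lf(x)+\frac{c^2}{2a\sigma}\norm{x}^2
\le\Big(\frac1{\eta\sigma m}+2\eta L+\frac{c^2}{a\sigma^2}\Big)f(x).
\]
Dividing by $a$ and taking the expectation over $x=\tx^t$ proves \eqref{eq:rate}.

For $c\le\sigma/4$, $\eta=1/(30L)$ and $m=\lceil180\kappa\rceil$, we have $a\ge\frac{14}{15}\cdot\frac34=\frac7{10}$, and so
\[
\nu\le\tfrac{10}7\big(\tfrac16+\tfrac1{15}\big)+\big(\tfrac5{14}\big)^2=\tfrac13+\tfrac{25}{196}<\tfrac12 .
\]
Hence $\lceil\log_2((f(\tx^0)-f^*)/\epsilon)\rceil$ iterations suffice. Each takes two communication rounds and runtime $\cO(N/n+\kappa)$. \qed

\section{Conclusions}\label{sec:conclusions}

The convergence theorem for D-SVRG needs little more than the argument for SVRG on one machine. When the losses are centered and the chosen worker is kept random, the second moments are bounded without any similarity assumption. Heterogeneity then has two effects: it scales the descent term by $1-c/\sigma$, and it adds a bias of norm at most $c\norm{\tx^t-x^*}$. Together they give the limiting rate $c^2/(\sigma-c)^2$. We leave open whether $\sigma/2$ is the exact threshold for convergence with long inner loops.

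\appendix

\section{Two Variants of D-SVRG}\label{app:variants}

We keep the centering and the notation of Section~\ref{sec:proof}.

\subsection{Convergence without Assumption \ref{as:convex}}

\begin{proposition}
Let Assumptions \ref{as:smooth}, \ref{as:sc} and \ref{as:drs} hold with $c\le\sigma/2$. Then \eqref{eq:rate} holds with $\kappa L$ in place of $L$ in $a$, in $\nu$ and in the condition on $\eta$.
\end{proposition}

\begin{proof}
Convexity of the $\ell_z$ was used only through \eqref{eq:smooth}. In its place, smoothness, \eqref{eq:close} and the first inequality of \eqref{eq:descent} give
\[
\norm{\nabla\ell_z(y)}^2\le L^2\norm{y}^2\le2\kappa L\,f(y)\le2\kappa L\ip{\nabla f_k(y)}{y}.
\]
With $\kappa L$ for $L$, this yields \eqref{eq:variance}, and it yields \eqref{eq:square} in conditional expectation given $k$ and $y$. The same chain with $f$ in place of $\ell_z$ and $f_k$ gives $\norm{y^1}\le\norm{x}$. The rest of the proof is unchanged.
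\end{proof}

For $c\le\sigma/4$, the choice $\eta=1/(30\kappa L)$ and $m=\lceil180\kappa^2\rceil$ gives $\nu<1/2$ and runtime $\cO((N/n+\kappa^2)\log(1/\epsilon))$. This recovers \cite[Appendix~B.3]{CZCCL20} without the powers of $\zeta^{-1}$.

\subsection{Convergence with Option I}

In Option I, each worker returns its last iterate, $y_k^+=y_k^m$.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, D-SVRG with Option I satisfies
\[
\E\norm{\tx^{t+1}-x^*}^2\le\Big[(1-a\eta\sigma)^m+\frac{2\eta L\kappa}{a}+\Big(\frac c{a\sigma}\Big)^2\Big]\,\E\norm{\tx^t-x^*}^2 .
\]
\end{proposition}

\begin{proof}
Insert $f(y^s)\ge\frac\sigma2\norm{y^s}^2$ and $f(x)\le\frac L2\norm{x}^2$ into \eqref{eq:onestep} to get
\[
\E\norm{y^{s+1}}^2\le(1-a\eta\sigma)\,\E\norm{y^s}^2+\Big(2\eta^2L^2+\frac{\eta c^2}{a\sigma}\Big)\norm{x}^2 .
\]
Here $0<a\eta\sigma<1$. Iterate from $y^0=x$ and bound the geometric sum by $1/(a\eta\sigma)$.
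\end{proof}

If $c<\sigma/2$, the bracket is less than $1$ for small $\eta$ and large $m$. This recovers \cite[Theorem~8]{CZCCL20}.

\section{Tightness of the Dependence on Distributed Smoothness}\label{app:tight}

\begin{proposition}
For every $0\le c\le\sigma/4$, there is a problem satisfying Assumptions \ref{as:smooth}--\ref{as:drs} with $L=3\sigma/2$, and a starting point, such that for every $0<\eta<1/(2L)$,
\[
\lim_{m\to\infty}\frac{\E[f(\tx^1)-f^*]}{f(\tx^0)-f^*}=\Big(\frac c{\sigma-c}\Big)^2 .
\]
\end{proposition}

\begin{proof}
By scaling, take $\sigma=1$. On $\R$, define
\[
h(y)=\max\big\{-|y|,\ \min\{2|y|-1,\,1\}\big\}.
\]
This function is $2$-Lipschitz, with $|h(y)|\le|y|$, $h(1)=1$, and $h(y)=-|y|$ for $|y|\le1/3$. Take two workers with one loss each, given by $\ell_\pm(0)=0$ and $\ell_\pm'(y)=y\pm c\,h(y)$. The slopes of $\ell_\pm'$ lie in $[1/2,3/2]$ and $f(y)=y^2/2$, so all four assumptions hold.

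Start from $\tx^0=1$. The two inner loops iterate the maps
\[
y\mapsto y-\eta\big(y\pm c\,(h(y)-1)\big),
\]
which are contractions with factor $1-\eta/2$. Put $r=c/(1-c)\le1/3$. Since $h(\pm r)=-r$ and $r=c(r+1)$, the fixed points are $\pm r$. Thus $f(y^s)\to r^2f(\tx^0)$ on both workers, and the mean over $s=1,\dots,m$ has the same limit.
\end{proof}

\end{document}
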